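# How Many Prices Can Dual FISTA Lose? A Sharp One-Third Threshold for Load Balancing under Memoryless Outages

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed geographical load balancing coordinates data centers and mapping nodes through prices updated by the fast iterative shrinkage-thresholding algorithm (FISTA). This paper determines how much price loss the unmodified recursion tolerates when agents reuse the last price vector they received. Outages are independent across iterations, the initial price is known to all agents, and load reports are reliable. If every outage probability is at most $1/3$ and the usual diagonal stepsizes are divided by at least six, the expected dual gap is $O(1/k^2)$ for every smooth dual problem with a solution. The constant is $4/3$ times the classical loss-free one at the same stepsize, whatever the network size. The threshold is sharp. For every outage probability in $(1/3,1/2)$ and every stepsize factor, there are networks with three data centers and $5n$ mapping nodes whose gap stays above a constant for $e^{\Omega(n)}$ iterations with high probability. If agents instead use partially received vectors, no positive threshold exists: arbitrarily rare losses on some links make the expected gap unbounded on a long enough quadratic chain.

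**Index Terms**—Geographical load balancing, dual decomposition, FISTA, packet loss, stale gradients, limit cycles

## 1 Introduction

In geographical load balancing, mapping nodes (MNs) divide user requests among data centers (DCs). The DGLB scheme of Chen, Marques, and Giannakis [1] does this in each time slot through an exchange of prices and tentative loads. The prices follow a diagonally weighted FISTA [2], [3], [4], whose $O(1/k^2)$ guarantee presumes that every message arrives. Yet [1] also reports an experiment in which prices are lost with probability $0.2$, outdated ones are reused, and FISTA remains fast. Such tolerance is understood for unaccelerated dual methods [5], whereas accelerated methods are known to accumulate errors [6]. This raises the question of how large the loss probability can be.

Most work on acceleration with stale information changes the algorithm. Momentum compensation is used in [7], [8], and gradient extrapolation in [9]. For random link failures, [10] states an $O(1/k^2)$ bound for a different dual recursion, in which agents skip gradient steps and extrapolate missing multipliers. Reusing the last gradient is the idea of the stochastic average gradient method [11], which has no Nesterov momentum.

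Fewer results concern the unmodified recursion. The closest is [12], which shows that no constant tuning of Nesterov's method retains the optimal condition-number dependence under a fixed delay of one or more steps, and then designs a method that does. It does not treat random losses, under which information is less than one step old on average but can be arbitrarily old, with ages that differ across agents.

The present paper finds the exact loss threshold of the unmodified recursion under memoryless outages. Its contributions are as follows.

C1) With outage probabilities at most $1/3$ and stepsizes reduced by a factor of six, FISTA keeps its $O(1/k^2)$ rate in expectation (Theorem 1). The probabilities may be unequal and unknown, and simultaneous outages may be arbitrarily correlated.

C2) Once probabilities above $1/3$ are allowed, no stepsize factor gives any convergence guarantee that is uniform over networks (Theorem 2). The counterexamples are instances of the load balancing problem in [1].

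C3) If agents mix fresh and old entries of an incomplete price vector, arbitrarily small loss probabilities can destabilize a long quadratic chain (Theorem 3). Discarding the fresh entries restores the guarantee of C1.

The following heuristic explains the number $1/3$. FISTA evaluates gradients one step ahead, which damps oscillations [13]. Under outage probability $p$, a held price has mean age $p/(1-p)$, so half a step of lead remains exactly when $p\le1/3$. A half-step boundary also appears for deterministic momentum methods in [14]. The cycle behind C2 uses the sinusoid interpolation of Seiler and Carrasco [15]; see also the heavy-ball cycles in [16]. Here the cycle must in addition be stable, reachable from FISTA's standard initialization, and persistent under random losses.

*Paper Outline.* Section 2 gives the model. Sections 3 and 4 establish the two sides of the threshold, Section 5 treats incomplete vectors, and Section 6 concludes. The longer proofs are in the appendices.

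## 2 Modeling Preliminaries

### 2.1 Dual Function and Stepsizes

Dualizing the load constraints of the slot problem [1, (25)] assigns a price $\pi_i$ to each DC $i$. The negative dual function splits as $f=\sum_j f_j$, with one term for each *agent*, that is, each MN or DC. We assume the following.

*(as1) Each $f_j$ is convex, depends only on the prices indexed by a set $\mathcal I_j$, and has an $L_j$-Lipschitz gradient, where $L_j>0$. The sum $f$ has a minimizer $\pi^*$.*

Write $\operatorname{gap}(\pi):=f(\pi)-f(\pi^*)$. Following the principle of [1], [4], choose a positive diagonal matrix $\Lambda$ with

$$\Lambda_{ii}\ge\sum_{j:\,i\in\mathcal I_j}L_j. \tag{1}$$

The stepsize matrix is $\beta\Lambda^{-1}$, where $\beta=1$ is the usual loss-free choice.

### 2.2 Outage Model

At iteration $k$ the DCs announce $\bar\pi(k)$. Let $\xi_{j,k}=1$ if agent $j$ receives the prices it needs, and $\xi_{j,k}=0$ otherwise. The agent responds to the last vector it received, denoted by $\hat\pi_j(k)$. This is our reading of [1, footnote 2] when outages are consecutive. Responses reach the DCs reliably.

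*(as2) All $\xi_{j,0}$ equal one. The vectors $(\xi_{j,k})_j$, $k\ge1$, are independent, and $\mathbb P(\xi_{j,k}=0)=p_j=1-q_j$.*

Starting from $\bar\pi(0)=\pi(0)$, FISTA runs

$$\begin{aligned}\pi(k+1)&=\bar\pi(k)-\beta\Lambda^{-1}\textstyle\sum_j\nabla f_j(\hat\pi_j(k)),\\ \bar\pi(k+1)&=\pi(k+1)+\gamma_{k+1}\big(\pi(k+1)-\pi(k)\big),\end{aligned} \tag{2}$$

where $\gamma_{k+1}=(t_k-1)/t_{k+1}$, $t_0=1$, and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$. With $t_{-1}:=0$, for $k\ge0$ we have

$$t_k^2-t_k=t_{k-1}^2,\qquad \tfrac12\le t_{k+1}-t_k\le\tfrac58,\qquad t_k\ge\tfrac{k+2}2. \tag{3}$$

After rescaling, (2) takes the unit-step form

$$x_{k+1}=y_k-g_k,\quad y_{k+1}=x_{k+1}+\gamma_{k+1}(x_{k+1}-x_k),\quad g_k=\textstyle\sum_j\nabla f_j(\hat y_{j,k}). \tag{4}$$

## 3 Performance Guarantees

Throughout this section, (as1) and (as2) hold, $p_j\le1/3$ for all $j$, and $0<\beta\le1/6$.

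We obtain (4) through $x=(\Lambda/\beta)^{1/2}(\pi-\pi^*)$, and normalize $f(0)=0$. Let $|\cdot|$ be the Euclidean norm, $\|e\|_j^2:=e^\top\Lambda e/(\beta L_j)$, and $D_j(u,v):=f_j(u)-f_j(v)-\langle\nabla f_j(v),u-v\rangle$. Then

$$D_j(u,v)\ge\tfrac12\|\nabla f_j(u)-\nabla f_j(v)\|_j^2,\qquad \Big|\sum_je_j\Big|^2\le\beta\sum_j\|e_j\|_j^2 \tag{5}$$

whenever each $e_j$ is supported on $\mathcal I_j$. The first inequality is the standard one for smooth convex functions. The second follows from (1) and Cauchy–Schwarz in each coordinate. Together they imply that $\nabla f$ is $\beta$-Lipschitz and that $|\nabla f|^2\le f/3$.

As in primal–dual analyses such as [9], we track the affine minorant of $f$ held by the agents,

$$\ell_k(u):=\sum_j\big[f_j(\hat y_{j,k})+\langle\nabla f_j(\hat y_{j,k}),u-\hat y_{j,k}\rangle\big],$$

whose gradient is $g_k$. For $k\ge1$, put $e_{j,k}:=\nabla f_j(y_k)-\nabla f_j(\hat y_{j,k-1})$ and

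$$\begin{aligned}b_k&:=\mathbb E(\ell_k-\ell_{k-1})(y_k),\qquad \varepsilon_k:=\textstyle\sum_jq_j\mathbb E\|e_{j,k}\|_j^2,\\ R_k&:=\mathbb E(\ell_k-\ell_{k-1})(y_{k-1})+\tfrac12\mathbb E|g_k-g_{k-1}|^2.\end{aligned}$$

Set $b_0=\varepsilon_0=0$. For $k\ge0$, let $a_k:=\mathbb E\ell_k(y_k)$ and $F_k:=\mathbb Ef(y_k)$. The next lemma contains all that is needed about outages.

**Lemma 1.** *For $k\ge1$,*

$$\varepsilon_k\le2b_k,\qquad F_k\le a_k+\tfrac12b_k,\qquad \mathbb E|\nabla f(y_k)-g_k|^2\le\tfrac1{12}\varepsilon_k, \tag{6}$$

$$R_k\le\tfrac13b_{k-1}+\tfrac1{12}(\varepsilon_{k-1}-\varepsilon_k). \tag{7}$$

*Proof.* Let $B_{j,k}:=D_j(y_k,\hat y_{j,k-1})$, with $B_{j,0}=0$ and $e_{j,0}=0$. The quantities $y_k$, $B_{j,k}$ and $e_{j,k}$ are determined before $\xi_{j,k}$ is drawn. Hence

$$b_k=\textstyle\sum_jq_j\mathbb EB_{j,k},\qquad F_k-a_k=\sum_jp_j\mathbb EB_{j,k}.$$

Moreover, $\nabla f(y_k)-g_k=\sum_j(1-\xi_{j,k})e_{j,k}$. Thus (6) follows from (5) and $p_j\le q_j/2$.

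Evaluating the change of the minorant at the previous price gives

$$(\ell_k-\ell_{k-1})(y_{k-1})=\sum_j\xi_{j,k}\big[(1-\xi_{j,k-1})B_{j,k-1}-D_j(y_{k-1},y_k)\big].$$

The terms containing $B_{j,k-1}$ have total expectation $\sum_jq_jp_j\mathbb EB_{j,k-1}\le b_{k-1}/3$. For the others, note that

$$\nabla f_j(y_k)-\nabla f_j(y_{k-1})=e_{j,k}-(1-\xi_{j,k-1})e_{j,k-1}.$$

Using (5) and $\|u-v\|^2\ge\frac13\|u\|^2-\frac12\|v\|^2$, we obtain

$$\textstyle\sum_jq_j\mathbb ED_j(y_{k-1},y_k)\ge\frac16\varepsilon_k-\frac1{12}\varepsilon_{k-1}.$$

Finally, $g_k-g_{k-1}=\sum_j\xi_{j,k}e_{j,k}$, so $\frac12\mathbb E|g_k-g_{k-1}|^2\le\varepsilon_k/12$. Combining these three estimates proves (7). □

The FISTA recursion yields an energy inequality in which $R_k$ costs about $\frac32t_k^2$ and $b_k$ is dissipated with weight about $\frac12t_k^2$. Their ratio matches the coefficient $\frac13$ in (7), which leads to the following estimate.

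**Lemma 2.** *For $K\ge1$, $\;F_K+\frac1{24}\varepsilon_K\le\dfrac{2|x_0|^2}{3t_K^2}$.*

*Proof.* See Appendix A. □

**Theorem 1.** *Under (as1) and (as2), let all $p_j\le1/3$ and $0<\beta\le1/6$. Then for every $k\ge1$, the iterates (2) satisfy*

$$\max\big\{\mathbb E\operatorname{gap}(\bar\pi(k)),\ \mathbb E\operatorname{gap}(\pi(k+1))\big\}\le\frac{8\,\|\pi(0)-\pi^*\|_\Lambda^2}{3\beta(k+2)^2}. \tag{8}$$

*Proof.* Since $\nabla f$ is $1$-Lipschitz, $f(x_{k+1})\le f(y_k)+\frac12|g_k-\nabla f(y_k)|^2$. By (6), both expected gaps are at most $F_k+\varepsilon_k/24$. Now apply Lemma 2 and (3). □

The classical loss-free bound for $\pi(k+1)$ at the same stepsize has $2$ in place of $8/3$ [3]. Theorem 1 needs no acknowledgments, no bound on the age of a price, and no strong concavity of the dual.

**Remark 1.** Some reduction of the stepsize is necessary, even at $p=0.2$. Take one agent with $f(x)=x^2/2$, $\Lambda=\beta=1$ and $x_0\ne0$. If exactly the odd announcements are lost, then $x_2=-x_0$ and $x_{k+2}=-(1+\gamma_k+\gamma_{k+1})x_k$ for even $k\ge2$. Every two iterations, this pattern has probability $0.16$ and multiplies the gap by a factor tending to $9$. The expected gap therefore grows exponentially. This worst case does not contradict the particular experiment in [1].

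## 4 Sharpness of the Threshold

### 4.1 Elementary Networks

Call a network *elementary* if it has the following properties:

- The DC terms vanish, and every DC is connected to an MN.
- Each MN term is $\Phi(\pi_i)$ or $\Phi(\pi_i-\pi_{i'})$, for some $\Phi$ whose derivative is nondecreasing, continuous and piecewise linear.
- $\Lambda=\mathbf I$, and the constants $L_j$ of the MNs connected to any one DC sum to less than one.

These networks occur within the model of [1], in the following sense.

**Lemma 3.** *Fix an elementary network satisfying (as1), an initial price, and a finite horizon. There is an instance of [1, (25)] with convex bandwidth costs for which $\Lambda=\mathbf I$ satisfies (1) with equality. Up to the horizon and for every loss pattern, it has the same dual gaps as the given network, and the same prices up to a constant shift.*

*Proof.* See Appendix B. □

From now on, we obtain (4) by absorbing $\beta$ into $f$. The MN constants at each DC must then sum to less than $\beta$. Put $s:=\min\{\beta,1\}/8$.

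### 4.2 A Stable Price Cycle

Suppose all MNs have outage probability $p=1-q$, and let $\tau:=p/q$. Then $g_0=\nabla f(y_0)$ and

$$g_k=pg_{k-1}+q\nabla f(y_k)+\zeta_k,\qquad\zeta_k:=\textstyle\sum_j(\xi_{j,k}-q)e_{j,k}. \tag{9}$$

Consider the limiting recursion, in which $\gamma_k=1$ and $\zeta_k=0$. For sequences proportional to $z^k$ with $z=e^\sigma$, equations (4) and (9) read $g_k=-\chi y_k$ and $g_k=W\nabla f(y_k)$, where

$$\chi:=\frac{(z-1)^2}{2z-1}=\sigma^2\big(1-\sigma+O(\sigma^2)\big),\qquad W:=\frac{qz}{z-p}=1-\tau\sigma+O(\sigma^2). \tag{10}$$

We will also use the following fact. For real $\nu$ and small $\lambda>0$, an analytic equation $\sigma^2(1+\nu\sigma+O(\sigma^2))=-\lambda$ has the roots

$$\sigma=\pm\mathrm i\sqrt\lambda+\tfrac12\nu\lambda+O(\lambda^{3/2}). \tag{11}$$

This follows by taking square roots and inverting the resulting power series.

**Lemma 4.** *Let $1/3<p<1/2$. There exist*

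- *a convex $\Phi:\mathbb R\to\mathbb R$ with a minimizer, whose derivative is bounded, continuous and piecewise linear with slopes at most $s$;*
- *a periodic solution $(x_k^\circ,y_k^\circ,g_k^\circ)$ of the limiting recursion for $\Phi$; and*
- *a norm on $\mathbb R^3$ and positive constants $r,\delta,c_0,k_0$,*

*with the following property. For the updates in (4) with $g_k$ given by (9) and $f=\Phi$, put*

$$\Delta_k:=(x_k-x_k^\circ,\ x_{k-1}-x_{k-1}^\circ,\ g_{k-1}-g_{k-1}^\circ).$$

*If $k\ge k_0$ and $\|\Delta_k\|<r$, then $|y_k|\le2$ and $\Phi(y_k)-\min\Phi\ge c_0$. If also $|\zeta_k|\le\delta$, then $\|\Delta_{k+1}\|<r$.*

*Proof.* See Appendix C. □

FISTA starts without momentum, so it need not find this cycle by itself. Two further DCs will steer it there, and a large number of MNs will keep $\zeta_k$ small.

**Theorem 2.** *Fix $p\in(1/3,1/2)$ and $\beta>0$. There exist positive constants $c,c_1,k_1$, a function $f$ on $\mathbb R^3$, and an initial price with the following property. For every $n\ge1$, $f$ is the negative dual function of an elementary network with three DCs and $5n$ MNs satisfying (as1). If the MNs suffer independent outages with probability $p$, then*

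$$\mathbb P\big(\operatorname{gap}(\bar\pi(k))\ge c_1\ \text{ for all }k_1\le k\le e^{cn}\big)\ge1-6e^{-cn}.$$

*Proof.* See Appendix D. □

Here $f$, $\Lambda$ and $\pi(0)$ do not depend on $n$. Consequently, if outage probabilities up to any number above $1/3$ are allowed, no fixed $\beta$ admits a network-independent bound

$$\mathbb E\operatorname{gap}(\bar\pi(k))\le\epsilon(k)\,\|\pi(0)-\pi^*\|_\Lambda^2\quad\text{with }\epsilon(k)\to0.$$

By Lemma 3, the same holds within the model of [1]. The theorem does not exclude eventual convergence on a fixed network after an exponentially long time.

## 5 Partially Received Price Vectors

When individual links fail, an MN may receive only some of its prices. Under the *discard rule*, it ignores them and reuses its last complete vector, as in Section 2. Under the *keep rule*, it uses the latest value of each price. The second rule always uses information that is at least as recent, yet it has no positive loss threshold.

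**Theorem 3.** *Fix $p\in(0,1)$, $\beta>0$ and an integer $n\ge2/p$. There is an elementary network with $n$ DCs and a strongly convex quadratic $f$, in which each MN has at most one unreliable link. These links lose prices independently with probability $p$. For a suitable initial price, the keep rule gives*

$$\limsup_{k\to\infty}\big(\mathbb E\operatorname{gap}(\bar\pi(k))\big)^{1/k}>1.$$

*If $p\le1/3$ and $\beta\le1/6$, the discard rule satisfies (8) on the same network.*

*Proof.* See Appendix E. □

The network is a chain in which each price tracks an outdated copy of its predecessor, so that small lags add up. The discard rule prevents this. Combined with repetition, it also handles heavier losses.

**Corollary 1.** *Assume (as1), a commonly known initial price, and that each agent needs at most $d$ prices. Let link loss patterns be i.i.d. across transmissions, with each link failing with probability at most $p\in(0,1)$. If each announcement is sent $m=\lceil\ln(3d)/\ln(1/p)\rceil$ times and the discard rule is used, then (8) holds for $0<\beta\le1/6$.*

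*Proof.* A vector remains incomplete with probability at most $dp^m\le1/3$, so Theorem 1 applies. □

## 6 Conclusion

Under memoryless outages of whole price vectors, one third is the largest loss probability for which unmodified dual FISTA has a network-independent convergence guarantee. Up to and including that value, a constant reduction of the stepsize preserves the accelerated rate. Using incomplete vectors can destroy the guarantee at any positive loss probability. The largest admissible stepsize, bursty outages, and lost load reports are not settled here.

## Appendix A: Proof of Lemma 2

Let $G_k:=\mathbb E|g_k|^2$ and $S_k:=-\mathbb E\ell_k(0)=\sum_j\mathbb ED_j(0,\hat y_{j,k})$. Since $\nabla f(0)=0$, (5) gives $S_k\ge3G_k$.

*Step 1: Distance identity.* Put $z_k:=x_k+t_k(y_k-x_k)$ and $Z_k:=\frac12\mathbb E|z_k|^2$. By (3) and (4),

$$z_0=x_0,\qquad z_{k+1}=z_k-t_kg_k,\qquad t_kz_k=t_k^2y_k-t_{k-1}^2x_k.$$

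Since $\ell_k$ is affine,

$$Z_{k+1}-Z_k=-t_kS_k-t_k^2a_k+t_{k-1}^2\mathbb E\ell_k(x_k)+\tfrac12t_k^2G_k.$$

For $k\ge1$, the relation $x_k=y_{k-1}-g_{k-1}$ gives $\mathbb E\ell_k(x_k)=a_{k-1}+R_k-\frac12(G_k+G_{k-1})$. Summing over $k$ yields

$$Z_{K+1}+t_K^2\big(a_K-\tfrac12G_K\big)+\sum_{k=0}^Kt_kS_k=Z_0+\sum_{k=1}^Kt_{k-1}^2\big(R_k-\tfrac12G_k\big). \tag{12}$$

*Step 2: Velocity identity.* Put $P_k:=\mathbb E\langle g_k,y_{k+1}-y_k\rangle$. By the definitions, $P_k=a_{k+1}-a_k-b_{k+1}$. Also $P_0+G_0=0$. For $k\ge1$,

$$y_{k+1}-y_k+g_k=\gamma_{k+1}\big(y_k-y_{k-1}-(g_k-g_{k-1})\big).$$

Taking the expected inner product with $g_k$ gives

$$P_k+G_k=\gamma_{k+1}\big(a_k-a_{k-1}-R_k-\tfrac12(G_k-G_{k-1})\big).$$

Multiply by $\mu_k:=t_{k+1}(t_k+2)$ and sum over $0\le k\le K$. With

$$w_k:=\mu_k\gamma_{k+1}=(t_k+2)(t_k-1),\qquad\rho_k:=\mu_{k-1}-w_k=2+\frac{t_{k-1}t_k}{t_{k-1}+t_k},$$

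the result is

$$\sum_{k=1}^K\mu_{k-1}b_k=\mu_KP_K+\sum_{k=0}^K\mu_kG_k+\sum_{k=1}^K\Big[\rho_k(a_k-a_{k-1})+w_kR_k+\tfrac12w_k(G_k-G_{k-1})\Big]. \tag{13}$$

*Step 3: Interior terms.* We add half of (13) to (12), and bound the sums as follows.

Since $w_k$ is nonnegative and increasing, $\sum_{k=1}^Kw_k(G_k-G_{k-1})\le w_KG_K$.

The partial derivatives of $uv/(u+v)$ are nonnegative and sum to at most one, so $0\le\rho_{k+1}-\rho_k\le5/8$. Moreover, $a_0\ge0$, and $a_k\ge-b_k/2$ by (6). Summation by parts gives

$$\sum_{k=1}^K\rho_k(a_k-a_{k-1})\le\rho_Ka_K+\tfrac5{16}\sum_{k=1}^{K-1}b_k.$$

The total weight of $R_k$ is $M_k:=t_{k-1}^2+\frac12w_k=\frac32t_{k-1}^2+t_k-1$. By (7) and $\varepsilon_k\le2b_k$,

$$\sum_{k=1}^KM_kR_k\le\sum_{k=1}^{K-1}\Big[\frac{M_{k+1}}3+\frac{M_{k+1}-M_k}6\Big]b_k-\frac{M_K}{12}\varepsilon_K.$$

For $1\le k<K$, the total weight of $b_k$ on the right is therefore

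$$\frac{M_{k+1}}3+\frac{M_{k+1}-M_k}6+\frac5{32}\le\frac{t_k^2}2+\frac{7t_k}{12}+\frac{13}{96}\le\frac{t_k^2}2+\frac{11t_k}{16}\le\frac{\mu_{k-1}}2,$$

where we used (3) and $t_k\ge1.6$. These terms are absorbed by the left side.

Finally, $\mu_k-t_{k-1}^2=3t_k+(t_{k+1}-t_k)(t_k+2)\le5t_k$. Hence $t_kS_k$ absorbs $\frac12(\mu_k-t_{k-1}^2)G_k$ for every $0\le k\le K$. Writing $t=t_K$, we are left with

$$Z_{K+1}+\Big(t^2-\frac{\rho_K}2\Big)a_K+\frac{\mu_{K-1}}2b_K+\frac{M_K}{12}\varepsilon_K\le Z_0+\Big(\frac{t^2}2+\frac{w_K}4\Big)G_K+\frac{\mu_K}2P_K. \tag{14}$$

*Step 4: Terminal terms.* We have

$$t_{K+1}(y_{K+1}-y_K)=z_{K+1}-y_K-(t_{K+1}-1)g_K,\qquad\mathbb E\langle g_K,y_K\rangle=a_K+S_K.$$

Young's inequality, $S_K\ge3G_K$ and $t_{K+1}\ge t+\frac12$ then give

$$\frac{\mu_K}2P_K\le Z_{K+1}+\frac{(t+2)^2}8G_K-\frac{t+2}2\Big[a_K+\big(t+\tfrac52\big)G_K\Big].$$

Substitute this in (14). The coefficient of $G_K$ becomes $\frac38t^2-\frac32t-\frac52\le\frac38t_{K-1}^2$. The coefficient of $a_K$ on the left becomes $t^2+\frac12(t+2-\rho_K)$, which lies in $[t^2,\mu_{K-1}]$. By (6),

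$$t^2F_K+\tfrac1{12}M_K\varepsilon_K\le Z_0+\tfrac38t_{K-1}^2G_K.$$

From (6) and $|\nabla f|^2\le f/3$, we get $G_K\le\frac23F_K+\frac16\varepsilon_K$. Also,

$$\frac{M_K}{12}-\frac{t_{K-1}^2}{16}=\frac{t^2-t}{16}+\frac{t-1}{12}\ge\frac{t^2-1}{16}\ge\frac{t^2}{32}.$$

Thus $\frac34t^2\big(F_K+\frac1{24}\varepsilon_K\big)\le Z_0=\frac12|x_0|^2$. □

## Appendix B: Proof of Lemma 3

There are finitely many loss patterns up to the horizon. Hence all possible iterates, together with a minimizer, lie inside a bounded box. Modify each $\Phi'$ outside the range used by the box, preserving monotonicity and its Lipschitz bound, so that its range is a common interval $[-H,H]$. The conjugate $\Phi^*$ is then Lipschitz and strongly convex on $[-H,H]$. We use no delay-tolerant work and nonbinding bandwidth limits, and write prices as $\pi_i=\pi^\circ+x_i$.

*A term $\Phi(x_i)$.* Let $\eta\in(0,1)$ be the curtailment cap of [1], and give the MN demand $V=2H/\eta$. Its feasible flows are $v=V-H-e$ with $|e|\le H$. The incentive payment is $2\kappa(V-v)^2$. Choose the revenue $\Upsilon v$ and the bandwidth cost

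$$\Phi^*(e)-2\kappa(V-v)^2+(\Upsilon-\pi^\circ)v,$$

which is convex and increasing for small $\kappa$ and large $\Upsilon$. The MN then minimizes $\Phi^*(e)-x_ie$, so $e=\Phi'(x_i)$.

*A term $\Phi(x_i-x_{i'})$.* Give the MN demand $2H$, and write its flows to $i$ and $i'$ as $H-e$ and $H+e$. Each link costs $\Phi^*(e)/2$, expressed through its own flow, plus a common linear term that makes the cost increasing. A sufficiently steep linear revenue excludes curtailment on the box. The response is $e=\Phi'(x_i-x_{i'})$.

*The DCs.* Set the capacity of DC $i$ equal to the sum of its incoming flows at $e=0$. With equal buying and selling prices for electricity, its response is $c_i\pi_i$ clipped between zero and capacity, where $c_i$ is inversely proportional to the electricity price [1, Prop. 5]. Choose $c_i$ to fill the slack in (1), and take $\pi^\circ$ so large that every DC is at capacity on the box.

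The gradient of the negative dual is the DC response minus the incoming flow. It equals $\nabla f(x)$ on the box, and each agent's contribution agrees with the given one up to a constant. This proves the claim, under either rule of Section 5. □

## Appendix C: Proof of Lemma 4

Let $\omega=2\pi/N$ with $N$ large and even, where $\pi$ here denotes the number. At $\sigma=\mathrm i\omega$, write $-\chi/W=Te^{-\mathrm i\psi}$. By (10), $T\sim\omega^2$ and $\psi/\omega\to1-\tau$. Since $1/3<p<1/2$, this limit lies in $(0,1/2)$. Put $\alpha:=\frac12(\psi+\omega/2)$ and

$$y_k^\circ:=\cos(\omega k+\alpha),\qquad d_k:=T\cos(\omega k+\alpha-\psi).$$

If $\Phi'(y_k^\circ)=d_k$ for all $k$, then $y^\circ$ and the associated sinusoids $x^\circ,g^\circ$ solve the limiting recursion.

For $k\not\equiv l\pmod N$, put $\vartheta=(k+l)\omega/2+\alpha$. Both $\vartheta$ and $\vartheta-\psi$ lie strictly between the same consecutive multiples of $\pi/N$. Their sines thus have the same sign, and $|\sin\vartheta|$ is at least a constant times $\omega$. It follows that $y_k^\circ\neq y_l^\circ$ and

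$$0<\frac{d_k-d_l}{y_k^\circ-y_l^\circ}=T\,\frac{\sin(\vartheta-\psi)}{\sin\vartheta}\le T\Big(1+\frac{\psi}{|\sin\vartheta|}\Big)=O(\omega^2).$$

Fix $N$ so that these slopes are below $s$. The $d_k$ take both signs. None is zero, since $N$ is even and $0<\alpha-\psi<\pi/N$.

Through each point $(y_k^\circ,d_k)$, draw a short centered segment of slope $\lambda\in(0,s)$. Join consecutive segments linearly, and extend by constants. For short enough segments, this defines a function $\Phi'$ with slopes in $[0,s]$ that has a zero but does not vanish on the segments. On the segments, therefore, $|y|\le2$ and $\Phi-\min\Phi\ge c_0$ for some $c_0>0$.

If $\Delta_k$ is small and $k$ is large, then $y_k$ lies on the segment around $y_k^\circ$. In that case

$$\Delta_{k+1}=A\Delta_k+O(1-\gamma_k+|\zeta_k|),$$

where the constant matrix $A$ has characteristic polynomial $(z-1)^2(z-p)+\lambda qz(2z-1)$.

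As $\lambda\to0$, one root tends to $p$. The other two solve $\chi/W=-\lambda$, so (11) applies with $\nu=\tau-1<0$. Fix $\lambda$ so small that all three roots lie inside the unit circle, and choose a norm in which $A$ is a contraction. Taking $r$ small, and then $\delta$ small and $k_0$ large, completes the proof. □

## Appendix D: Proof of Theorem 2

Write the three prices as $(x,u^+,-u^-)$. With $\Phi$ from Lemma 4, we construct

$$f=\Phi(x)+\Psi_+(u^+-x)+\Psi_-(u^-+x)+\Theta_+(u^+)+\Theta_-(u^-). \tag{15}$$

We first prescribe a trajectory with $\zeta_k=0$, and then interpolate the four remaining functions. Here $x_k$ and $y_k$ refer to the first coordinate.

*Step 1: The trajectory.* Prescribe $x_k=x_k^\circ$ for $0\le k\le k_0$, with $y_0=x_0$. Through (4), this determines $y_k$ for $k\le k_0$ and the first component of $g_k$ for $k<k_0$. We have $\Delta_{k_0}=O(1-\gamma_{k_0-1})$, so $\|\Delta_{k_0}\|<r$ after enlarging $k_0$.

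By (9), the trajectory requires certain values of $\partial_xf$ for $k<k_0$. Write them as $\Phi'(y_k)+m_k$, and put $m_{k_0}=0$. Decompose $m_k=m_k^--m_k^+$, where both sequences are nondecreasing and vanish at $k_0$.

Start $u^\pm$ at zero, and prescribe $\partial_{u^\pm}f=\Gamma(k-k_0-1/s)$ for $0\le k\le k_0$, where $\Gamma$ is large. Let $u_k$ be the resulting announced value, which is common to both coordinates. The corresponding components of $g_k$ are at most $-\Gamma/s$. Hence $u_{k+1}-u_k\ge\Gamma/s>4$ for $k\le k_0$.

*Step 2: Interpolation.* For $0\le k\le k_0$, set

$$\Psi_\pm'(u_k\mp y_k)=m_k^\pm,\qquad\Theta_\pm'(u_k)=\Gamma(k-k_0-1/s)-m_k^\pm,$$

and interpolate linearly. Extend all four derivatives by constants on the left. On the right, extend $\Psi_\pm'$ by zero, and continue $\Theta_\pm'$ with slope $s$ until it reaches zero, where it stays.

For large $\Gamma$, the knots are increasing and all slopes lie in $[0,s]$. The four derivatives are bounded, nonpositive, and eventually zero. Thus $f$ is convex, has a minimizer, and satisfies

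$$f-\min f\ge\Phi(x)-\min\Phi. \tag{16}$$

The Lipschitz constants at each DC sum to at most $5s<\beta$.

By induction, the noise-free recursion for $f$ follows the prescribed trajectory. At time $k_1:=k_0+1$, Lemma 4 gives $\|\Delta_{k_1}\|<r$, and both announced $u$-coordinates exceed $u_{k_0}+4$. By continuity, after decreasing $\delta$, these strict inequalities persist whenever $|\zeta_k|_\infty\le\delta$ for all $k\le k_0$.

*Step 3: The random network.* Divide each of the five terms of (15) equally among $n$ MNs. All derivatives are bounded, so $|e_{j,k}|=O(1/n)$. Given the past, $\zeta_k$ is a sum of $5n$ independent centered vectors. Hoeffding's inequality in each coordinate gives $\mathbb P(|\zeta_k|_\infty>\delta)\le6e^{-2cn}$ for some $c>0$. Thus, with probability at least $1-6e^{-cn}$, we have $|\zeta_k|_\infty\le\delta$ for all $1\le k\le e^{cn}$.

Work on this event. Every held gradient has nonpositive $u$-components, so the announced $u$-coordinates never decrease. If $k\ge k_1$ and $\|\Delta_k\|<r$, then $|y_k|\le2$. The arguments of $\Psi_\pm'$ then exceed $u_{k_0}+2$, so they lie beyond the last knots, where $\Psi_\pm'=0$. The first coordinate therefore obeys the scalar recursion of Lemma 4. By induction, $\|\Delta_k\|<r$ for $k_1\le k\le e^{cn}$. Now (16) proves the claim, with $c_1=c_0/\beta$ in the original scale. □

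## Appendix E: Proof of Theorem 3

For a small $\kappa\in(0,s)$, take

$$f(x)=\frac s2\sum_{j=1}^{n-1}(x_j-x_{j+1})^2+\frac\kappa2x_n^2,$$

with one MN for each term. Only the links from DC $j$ to MN $j$, for $j<n$, are unreliable. The network is elementary, and the claim about the discard rule follows from Theorem 1.

Under the keep rule, let $h_{j,k}$ be the price of DC $j$ held by MN $j$ after reception at iteration $k$. The state $X_k=(x_k,x_{k-1},h_k)$ satisfies

$$\mathbb E[X_{k+1}\mid\text{losses up to }k]=A_kX_k,$$

where the matrices $A_k$ are deterministic. They converge to the matrix $A$ obtained by setting the momentum equal to one.

*Step 1: An unstable eigenvalue.* By (10), the sequences $y_k=z^kY$ and $h_{j,k}=Wz^kY_j$ solve the limiting mean recursion if

$$s(WY_j-Y_{j+1})=-\chi\sum_{i\le j}Y_i\quad(j<n),\qquad\kappa Y_n=-\chi\sum_{i\le n}Y_i.$$

These equations are the partial sums of $g_k=-\chi y_k$. With $Y_1=1$, the first group gives $Y_j=W^{j-1}+O(\sigma^2)$, independently of $\kappa$. The last equation becomes

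$$\sigma^2\big(1+\nu\sigma+O(\sigma^2)\big)=-\frac\kappa n,\qquad\nu=\frac{\tau(n-1)}2-1.$$

Since $n\ge2/p$, we have $\nu>0$. By (11), for small $\kappa$ the matrix $A$ has an eigenvalue $z_0$ with $|z_0|>1$.

*Step 2: A held price excites it.* Let $l=(l',l'',l''')$ be a left eigenvector for $z_0$, and suppose that $l'''=0$. Comparing the coefficients of $h$ in $l^\top A=z_0l^\top$ shows that all entries of $l'$ equal one number $\theta$. The coefficients of the first coordinates of $x_k$ and $x_{k-1}$ give

$$2\theta+l_1''=z_0\theta,\qquad-\theta=z_0l_1''.$$

Hence $\theta(z_0-1)^2=0$. Thus $l'=0$, and then $l''=0$, a contradiction. So $l^\top v\ne0$, where $v$ is the coordinate vector of some held price $h_j$.

Choose $\varrho\in(1,|z_0|)$ different from the modulus of every eigenvalue. Split vectors as $X=X_++X_-$ according to the eigenvalues of modulus above and below $\varrho$, and use norms adapted to this splitting. For large $k$, the matrix $A_k$ preserves the cone $\|X_-\|\le\|X_+\|$ and multiplies $\|X_+\|$ by at least $\varrho$ on it.

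Since $v_+\ne0$, some $A^mv$ lies in the interior of the cone. So does $A_{k+m-1}\cdots A_kv$ for all large $k$. Hence, for each sufficiently large $k$, there is $C_k>0$ with

$$|A_{K-1}\cdots A_kv|\ge C_k\varrho^K\quad\text{for all large }K. \tag{17}$$

*Step 3: One loss suffices.* Start from the eigenvector of $\nabla^2f$ for its smallest eigenvalue $\lambda\in(0,1)$. Its entries can be taken positive, by the Perron–Frobenius theorem. Without losses, $y_k=\theta_ky_0$, where $\theta_0=1$ and

$$\theta_{k+1}-\theta_k=\gamma_{k+1}(1-\lambda)(\theta_k-\theta_{k-1})-\lambda\theta_k,\qquad k\ge1.$$

If $\theta_k$ were eventually constant, it would be eventually zero, and backward recursion would give $\theta_0=0$. We may therefore fix a large $k$ with $\theta_k\ne\theta_{k-1}$.

Compare two histories up to time $k$: one without losses, and one whose only loss is on link $j$ at time $k$. Both have positive probability, and their states differ by a nonzero multiple of $v$. By (17), their conditional means at time $K$ differ by at least a constant times $\varrho^K$. Hence $\mathbb E|X_K|\ge C\varrho^K$ for some $C>0$ and all large $K$.

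Finally, $|X_K|$ is at most a constant times $\sum_{i\le K}|y_i|$. It follows that $\limsup_K(\mathbb E|y_K|)^{1/K}\ge\varrho$. Strong convexity and Jensen's inequality give $\limsup_K(\mathbb Ef(y_K))^{1/K}\ge\varrho^2>1$. □
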